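# THE OPTIMAL RESIDUAL IN THE INDEPENDENT-TO-JOINT OBJECTIVE GAP, FOR EVERY POLICY UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the agents of a general-sum Markov game update simultaneously, their independent surrogates do not add up to the joint surrogate. A recent theorem bounds the difference by a coupling-weighted first-order term plus a residual that grows exponentially in the number of agents. We determine the worst-case gap up to a universal constant. The result holds separately for every pair of old and new product policies and every profile of interaction strengths, with no sparsity or small-step assumption. The optimal residual is a one-dimensional integral computed from the probability ratios. Up to a constant, it is attained by a game in which all marginal couplings vanish. We evaluate its worst case in closed form on $\chi^2$ and total variation trust regions of radius $\epsilon$. If $c_k$ bounds the $k$-th largest influence on an agent, that agent's residual is $\mathcal O(\epsilon^2)$ uniformly in the population exactly when $\sum_k\sqrt k\,c_k<\infty$ for $\chi^2$, and exactly when $\sum_k kc_k<\infty$ for total variation.

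## 1 INTRODUCTION

Large multi-agent systems are often trained by letting each agent improve its policy as though the others stood still (De Witt et al., 2020; Yu et al., 2022). The others do move, and the resulting error in the surrogate objective is the *independent-to-joint objective gap* $\Delta\mathcal L$. Its size limits how far simultaneous updates can be trusted.

The analyses of Sun et al. (2022) and Su & Lu (2024) charge each update in proportion to the number of agents $N$. The CARPO paper (Anonymous, 2026, Theorem 3.1) replaces that factor by a state-dependent coupling coefficient $\mathcal C_i(s)$:

$$\Delta\mathcal L\le\sum_i\mathbb E_s\Big[\mathcal C_i(s)\sqrt{\chi_i^2(s)}\Big]+R_N(\epsilon),\qquad R_N(\epsilon)=\frac{2NR_{\max}}{1-\gamma}\sum_{k=2}^N\binom Nk\epsilon^k, \tag{1}$$

where $\epsilon=\max_i\sup_s\sqrt{\chi_i^2(s)}$. The population size returns through the residual, which is of order $N^3\epsilon^2$ for small steps and exponential in $N$ for fixed steps. This residual also ignores how strongly the agents interact. Under exponential spatial decay, the same paper gives a bound without a residual, but there a worst-case constant takes the place of $\mathcal C_i(s)$.

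We ask what the residual should be. No function of the $\chi^2$-divergences answers this fully, because two updates with equal divergences can have worst-case residuals of different orders. We therefore fix the policies themselves and take the worst case over games only.

This paper makes three contributions:

1. We replace $R_N$ by an explicit residual adapted to the policies and the interaction strengths (Theorem 3.1). Even with no sparsity, it is smaller than $R_N$ by a factor of at least $(N-1)/9$.

2. We prove a matching lower bound for every policy update and every interaction profile (Theorem 3.2). No bound based on these data, whichever divergence it uses, can improve on ours by more than a universal constant.

3. We give closed forms on two standard trust regions, and necessary and sufficient conditions for a second-order residual that does not grow with the population (Corollaries 4.1 and 4.2).

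## 2 PRELIMINARIES

### 2.1 GENERAL-SUM MARKOV GAMES

The game has agents $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, a countable state space, finite action sets, a discount $\gamma<1$, and rewards $|r_j|\le R_{\max}$. The policies $\boldsymbol\pi_{\rm old}$ and $\boldsymbol\pi_{\rm new}$ are products over agents, with $\pi^i_{\rm new}\ll\pi^i_{\rm old}$. We write $A^j$ for agent $j$'s advantage under $\boldsymbol\pi_{\rm old}$, and $\mathbb E_s$ for expectation under that policy's normalized discounted state distribution.

At a fixed state, put

$$p_i=\pi^i_{\rm old}(\cdot|s),\qquad q_i=\pi^i_{\rm new}(\cdot|s),\qquad x_i=q_i/p_i-1,$$

discarding actions outside the support of $p_i$. Let $p=\bigotimes_ip_i$ and $q=\bigotimes_iq_i$. An unmarked $\mathbb E$ is taken under $p$. Thus $\mathbb Ex_i=0$, $\chi_i^2=\mathbb Ex_i^2$, and $D_{\rm TV}(q_i,p_i)=\frac12\mathbb E|x_i|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

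### 2.2 POLICY OPTIMIZATION OBJECTIVES

**Surrogates and Their Gap.** Following Anonymous (2026), define

$$\mathcal L_{\rm joint}=\sum_j\mathbb E_s\mathbb E_qA^j,\qquad \mathcal L^j_{\rm ind}=\mathbb E_s\mathbb E_{q_j\otimes p_{-j}}A^j,\qquad \Delta\mathcal L=\Big|\mathcal L_{\rm joint}-\sum_j\mathcal L^j_{\rm ind}\Big|.$$

**Coupling and Sensitivity.** For a function $f$ of the joint action, let $\operatorname{osc}f=\max f-\min f$. The *sensitivity* $\operatorname{osc}_if$ is the largest change in $f$ caused by changing $a_i$ alone. The *marginal coupling* $\sigma_i(f)$ is the standard deviation of $\mathbb E[f|a_i]$. The two coupling coefficients of Anonymous (2026) are

$$\tilde{\mathcal C}_i(s)=\sum_{j\ne i}\sigma_i(A^j),\qquad \mathcal C_i(s)=\sum_{j\ne i}\mathbb E_{a_j}\sqrt{\operatorname{Var}_{a_i}\mathbb E[A^j|a_j,a_i]}.$$

As observed there, Minkowski's inequality gives $\tilde{\mathcal C}_i\le\mathcal C_i$, and $\tilde{\mathcal C}_i$ already controls the first-order term.

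## 3 THE WORST-CASE OBJECTIVE GAP

We first define the quantities in the bound and state it. We then show that it is optimal for each update.

### 3.1 A PROFILE-DEPENDENT BOUND ON THE OBJECTIVE GAP

**Definition 3.1 (Interaction Profile).** A *profile* is a triple $(B,c,\sigma)$ with $B\ge0$, $c\in[0,B]^N$, $\sigma\in[0,\infty)^N$ and $\sum_i\sigma_i^2\le B^2$. A function $f$ *obeys* it if $\operatorname{osc}f\le B$, $\operatorname{osc}_if\le c_i$ and $\sigma_i(f)\le\sigma_i$ for all $i$.

This does not restrict the game. Every $f$ obeys its *exact profile*, in which these bounds are equalities, because orthogonality gives $\sum_i\sigma_i(f)^2\le\operatorname{Var}f\le(\operatorname{osc}f)^2$.

**Definition 3.2 (Response Curves and Residual).** Fix $p$, $q$ and a profile. For $i\in\mathcal N$, $I\subseteq\mathcal N$ and $y\ge0$, let

$$\Lambda_i=\max\big\{\mathbb E[|x_i|u_i]:\ 0\le u_i\le c_i,\ \mathbb Eu_i^2\le\sigma_i^2\big\},$$

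$$K_I(y)=\max\Big\{\sum_{i\in I}\mathbb E[|x_i|u_i]:\ 0\le u_i\le\min(y,c_i),\ \sum_{i\in I}\mathbb Eu_i^2\le y^2\Big\}, \tag{2}$$

where $u_i$ ranges over functions of $a_i$. The *response curve* of the group $I$ is the concave function $W_I(y)=\min\{4y,K_I(y)\}$. With $I$ a uniformly random subset of $\mathcal N$, the *residual* is

$$\mathcal R=\mathbb E_I\int_0^BW_I'(y)\,W_{I^c}'(y)\,dy. \tag{3}$$

Informally, $W_I(y)$ is how far the updates of group $I$ can move a payoff of amplitude $y$. The residual multiplies the marginal responses of two disjoint groups and adds them over amplitudes. No sum over joint actions occurs, and (2) is solved by finding one scalar threshold (Appendix A, Step 2).

**Theorem 3.1 (Upper Bound on the Objective Gap).** *For each agent $j$ and state $s$, let $A^j(s,\cdot)$ obey a profile with range $B_j(s)$. Let $\Lambda_{ji}(s)$ and $\mathcal R_j(s)$ be the associated quantities from Definition 3.2. Then*

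$$\Delta\mathcal L\le\Gamma\triangleq\sum_j\mathbb E_s\min\Big\{B_j(s),\ \sum_{i\ne j}\Lambda_{ji}(s)+9\,\mathcal R_j(s)\Big\}. \tag{4}$$

*In particular,*

$$\Delta\mathcal L\le\sum_i\mathbb E_s\Big[\tilde{\mathcal C}_i(s)\sqrt{\chi_i^2(s)}\Big]+9\sum_j\mathbb E_s\mathcal R_j(s). \tag{5}$$

*Proof Sketch.* Move every policy linearly from old to new. A random split of the agents turns the second derivative along this path into a bilinear form in the updates of two groups. The form can be bounded through the sensitivities of either group, or through the range $B$. Shrinking both updates along nested optimal thresholds combines these three estimates into an integral of the form (3). Large updates are first trimmed, at a cost that $\mathcal R$ already covers. Appendix A gives the details. □

**Remark (Comparison with Eq. 1).** Use the exact profiles, for which $B_j\le2R_{\max}/(1-\gamma)$. Cauchy–Schwarz gives $W_I'\le(\sum_{i\in I}\chi_i^2)^{1/2}$, and Jensen's inequality then gives

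$$\mathcal R_j\le\frac{B_j}2\Big(\sum_{i\ne k}\chi_i^2\chi_k^2\Big)^{1/2}\le\frac{B_j}2\sqrt{N(N-1)}\,\epsilon^2 .$$

The residual in (5) is therefore at most $9/(N-1)$ times the $k=2$ term of $R_N(\epsilon)$ alone. For $N\ge10$, (5) implies (1) at every step size. A fixed residual per agent permits steps of order $N^{-1/2}$, where (1) requires order $N^{-1}$.

### 3.2 OPTIMALITY FOR EVERY POLICY UPDATE

**Theorem 3.2 (Matching Lower Bound).** *Fix the action sets, the discount, a state distribution, any policies $\boldsymbol\pi_{\rm old},\boldsymbol\pi_{\rm new}$ as in Section 2, and any uniformly bounded profiles, one for each agent and state. Among games with that discounted state distribution whose advantages obey these profiles:*

*(a) one has $\tilde{\mathcal C}_i\equiv0$ and $\mathcal L^i_{\rm ind}=0$ for all $i$, and yet $\Delta\mathcal L\ge\frac1{7000}\sum_j\mathbb E_s\mathcal R_j(s)$;*

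*(b) one has $\Delta\mathcal L\ge10^{-5}\,\Gamma$.*

*Proof Sketch.* The sine of a weighted sum of actions is bounded and detects a group's update. We multiply centered sines of two disjoint groups, which removes every marginal coupling, and integrate over amplitudes. Solving (2) afresh at every amplitude would spend the sensitivity $c_i$ many times. Using the increments of the running maximum of the solutions spends it once. Appendix B gives the details. □

Part (a) shows that the residual in (5) is optimal up to a constant. Part (b) shows that the worst-case gap itself is $\asymp\Gamma$.

## 4 CONSEQUENCES FOR TRUST REGIONS

This section evaluates the residual of one agent at one state. Sort its sensitivities as $B\ge c_1\ge\dots\ge c_N$, and put $c_k=0$ for $k>N$. For $0<\epsilon\le\frac12$, let $\mathcal R_\chi(\epsilon)$ be the supremum of $\mathcal R$ over action sets and policies with $\chi_i^2\le\epsilon^2$ for all $i$. Define $\mathcal R_{\rm TV}(\epsilon)$ likewise with $D_{\rm TV}(q_i,p_i)\le\epsilon$. Proofs are in Appendix C.

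### 4.1 CLOSED FORMS AND SPARSITY THRESHOLDS

**Corollary 4.1 (Optimal Trust-Region Residuals).**

$$\mathcal R_\chi(\epsilon)\asymp\min\Big\{B,\ \epsilon^2\sum_{k=2}^n\min(B,\sqrt k\,c_k)+\epsilon\sum_{k>n}c_k\Big\},\qquad n=\lceil\epsilon^{-2}\rceil, \tag{6}$$

$$\mathcal R_{\rm TV}(\epsilon)\asymp\min\Big\{B,\ \epsilon^2\sum_{k=2}^nk\,c_k+\epsilon\sum_{k>n}c_k\Big\},\qquad n=\lceil\epsilon^{-1}\rceil. \tag{7}$$

*Both orders are attained in self-play with two actions. The policies attaining (6) also satisfy the ratio constraint $|q_i/p_i-1|\le\epsilon$.*

**Corollary 4.2 (Exact Sparsity Condition).** *Fix an infinite sequence $B\ge c_1\ge c_2\ge\dots\ge0$ with $B>0$, and use its first $N$ terms. Then $\mathcal R_\chi(\epsilon)/\epsilon^2$ is bounded over all $N$ and $\epsilon$ if and only if $\sum_k\sqrt k\,c_k<\infty$. For $\mathcal R_{\rm TV}$, the condition is $\sum_kkc_k<\infty$.*

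Summing (6) and (7) for power-law decay gives Table 1.

Table 1: Order of the optimal per-agent residual as $N\to\infty$, for $B=1$ and $c_k=k^{-\alpha}$. Constants depend only on $\alpha$.

| Decay exponent | $\chi^2$ or ratio region | Total variation region |
|---|---|---|
| $0\le\alpha\le1$ | $1$ | $1$ |
| $1<\alpha<3/2$ | $\epsilon^{2\alpha-1}$ | $\epsilon^\alpha$ |
| $\alpha=3/2$ | $\epsilon^2\log(1/\epsilon)$ | $\epsilon^{3/2}$ |
| $3/2<\alpha<2$ | $\epsilon^2$ | $\epsilon^\alpha$ |
| $\alpha=2$ | $\epsilon^2$ | $\epsilon^2\log(1/\epsilon)$ |
| $\alpha>2$ | $\epsilon^2$ | $\epsilon^2$ |

**Remark (Spatial Systems).** On a $d$-dimensional lattice, sensitivities of order $\mathrm{dist}^{-b}$ correspond to $\alpha=b/d$. For every $b>3d/2$, and hence under exponential decay, (5) becomes

$$\Delta\mathcal L\le\sum_i\mathbb E_s\Big[\tilde{\mathcal C}_i(s)\sqrt{\chi_i^2(s)}\Big]+\mathcal O(N\epsilon^2).$$

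This keeps the state-dependent coupling, and its per-agent residual is second order and independent of $N$.

### 4.2 WHY THE POLICIES MATTER

Let $N\ge4$, $B=1$, $c_i=1/N$ and $\epsilon\le1/N$. Suppose each agent has two actions and raises the probability of one from $\beta=N^{-1/2}$ to $\beta+\epsilon\sqrt{\beta(1-\beta)}$. Then $\chi_i^2=\epsilon^2$ and $D_{\rm TV}\asymp\epsilon N^{-1/4}$. At these radii, both (6) and (7) are of order $\sqrt N\epsilon^2$.

For the actual policies, however, $W_I'\le\sqrt N\epsilon$ and $W_{I^c}\le\sum_ic_i\mathbb E|x_i|\le2\epsilon\sqrt\beta$. Hence $\mathcal R\le2N^{1/4}\epsilon^2$. Theorem 3.1 thus improves on both optimal trust-region bounds by a power of $N$.

## 5 RELATED WORK

**Bounds for Simultaneous Updates.** The closest work is Anonymous (2026), from which we take the problem, the coupling coefficients, and the centering argument for the first-order term. Sun et al. (2022) and Su & Lu (2024) give the earlier bounds that depend on the agent count. In Markov potential games, Ding et al. (2022) use pairwise expansions of simultaneous updates, and Alatur et al. (2024) reduce the step-size dependence from $N$ to $\sqrt N$ with KL regularization. Liu & Xiong (2026) expand the return over interacting decisions along a trajectory and bound the remainder by the tail of an exponential series. Zhao & Li (2026) analyze the variance of products of agents' ratios. Our result differs in being two-sided for each update and each profile.

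**Distances Between Product Measures.** Avital et al. (2026) characterize the total variation distance between arbitrary product measures up to universal constants. Smirnov (2026) independently treats Bernoulli products. These results determine the largest value of $\mathbb E_qf-\mathbb E_pf$ over bounded $f$. We determine what remains after the linear projection of Hoeffding (1948) is removed, under arbitrary bounded-difference constraints.

**Techniques.** Several ingredients are classical. The role of the $L^1+L^2$ norm for independent sums goes back to Johnson & Schechtman (1989), and decoupling by a random split appears in Bourgain & Tzafriri (1987). The function $K_I$ is a $K$-functional in the sense of Peetre, and decomposing along its levels is the idea behind Brudnyi–Krugljak $K$-divisibility (see Cwikel, 1984). Monotone optimal decompositions were studied by Cwikel & Keich (2001). Our bilinear estimate is in the spirit of O'Neil (1963). We prove the versions we need.

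## 6 CONCLUSION AND LIMITATION

We determined the worst-case independent-to-joint objective gap, up to a universal constant, for every policy update and interaction profile. The formula removes the exponential residual from the coupling bound. It also identifies exactly how much decay keeps the residual second order in large populations.

**Limitation.** The constants are not optimized, and for $N\le9$ they may outweigh the gain over (1). Our sensitivities are maxima over the other agents' actions, so they can exceed the policy-averaged sensitivities in Assumption B.1 of Anonymous (2026). We treat finite action sets. Like (1), the results concern surrogates under the old state distribution, and a bound on the true return must also control the change in that distribution.

## APPENDIX TABLE OF CONTENTS

- **Appendix A:** Proof of Theorem 3.1
- **Appendix B:** Proof of Theorem 3.2
- **Appendix C:** Proofs of Corollaries 4.1 and 4.2

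## A PROOF OF THEOREM 3.1: UPPER BOUND ON THE OBJECTIVE GAP

Fix $p$, $q$ and a profile. Write $p_i^t=p_i(1+tx_i)$ and $p^t=\bigotimes_ip_i^t$, and define

$$\ell_i(f)=\mathbb E[x_if],\qquad \operatorname{Rem}_qf=\mathbb E_qf-\mathbb Ef-\sum_i\ell_i(f).$$

For a family $v=(v_i)_{i\in I}$ of functions $v_i(a_i)$, set

$$\|v\|_1=\sum_i\mathbb E|v_i|,\qquad\|v\|_2^2=\sum_i\mathbb Ev_i^2,\qquad\|v\|_c=\sum_ic_i\mathbb E|v_i|,$$

$$\|v\|_*=\min_{v=v'+v''}\big(\|v'\|_2+\|v''\|_1\big).$$

**Proposition A.1.** *If $\operatorname{osc}f\le B$ and $\operatorname{osc}_if\le c_i$ for all $i$, then $\min\{B,|\operatorname{Rem}_qf|\}\le9\mathcal R$.*

*Proof.* An agent with $c_i=0$ affects neither side, so we may assume that all $c_i$ are positive.

**Step 1: A Monotone Pairing.** For nondecreasing, concave, Lipschitz functions $U,V$ on $[0,B]$ that vanish at $0$, let $\langle U,V\rangle=\int_0^BU'V'$. The functions $K_I$ and $W_I$ belong to this class. Indeed, the constraints in (2) are jointly convex in $(y,u)$, and $K_I$ is linear by homogeneity up to the smallest positive $c_i$. Thus $\mathcal R=\mathbb E_I\langle W_I,W_{I^c}\rangle$.

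Up to a null set, $\{V'>h\}$ is an interval $(0,y_h)$, so $\langle U,V\rangle=\int_0^\infty U(y_h)\,dh$. The pairing is therefore monotone in each argument for the pointwise order (Hardy's lemma). We also have

$$\langle\min(\cdot,b),\min(\cdot,b')\rangle=\min(b,b',B),\qquad \langle U,V\rangle\ge\frac{U(b)V(b)}b\quad(0<b\le B). \tag{8}$$

The second statement follows from the first, since $U\ge\frac{U(b)}b\min(\cdot,b)$ and likewise for $V$.

**Step 2: Nested Optimal Splittings.** Fix $I$ and write $x=x_I$. If $u$ is feasible in (2), then Cauchy–Schwarz and $u_i\le y$ give $\sum_i\mathbb E[|z_i|u_i]\le y\|z\|_*$ for any family $z$. Hence

$$K_I(y)\le y\|z\|_*+\|x-z\|_c\qquad\text{for all }z,\ y. \tag{9}$$

We construct $z^y$ attaining equality. For $y>0$, let $b_i=\min(1,c_i/y)$ and

$$\theta=\inf\Big\{\vartheta>0:\ \sum_{i\in I}\mathbb E\min(|x_i|/\vartheta,b_i)^2\le1\Big\}.$$

If $\theta>0$, the sum equals $1$ at $\vartheta=\theta$ by continuity. Put

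$$u_i=y\min(|x_i|/\theta,b_i),\qquad\zeta_i=\operatorname{sgn}(x_i)\min(|x_i|,\theta b_i),$$

taking the limit $\theta\downarrow0$ if $\theta=0$. Then $u$ is feasible, and $\sum_i\mathbb E[|\zeta_i|u_i]=y\theta=y\|\zeta\|_2$. Wherever $x_i\ne\zeta_i$, we have $u_i=\min(y,c_i)$.

Define $z_i^y=x_i$ if $c_i>y$, and $z_i^y=\zeta_i$ otherwise. Evaluating (2) at $u$ gives

$$K_I(y)\ge y\|\zeta\|_2+y\sum_{c_i>y}\mathbb E|x_i-\zeta_i|+\sum_{c_i\le y}c_i\mathbb E|x_i-\zeta_i|\ge y\|z^y\|_*+\|x-z^y\|_c.$$

So $z^y$ attains (9). It follows that $\eta_I(y)=\|z^y\|_*$ is a supergradient of $K_I$ at $y$. In particular, $\eta_I$ is bounded, nonincreasing, and equal to $K_I'$ almost everywhere.

Both $b_i$ and $\theta$ are nonincreasing in $y$. Thus $z_i^y(a)$ equals $x_i(a)$ for $y<\min_kc_k$ and moves monotonically toward $0$ as $y$ grows. For $y<y'$, this and the optimality of $z^{y'}$ give

$$\|z^y-z^{y'}\|_c=\|x-z^{y'}\|_c-\|x-z^y\|_c\le y'\big(\eta_I(y)-\eta_I(y')\big). \tag{10}$$

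**Step 3: A Bilinear Estimate.** Let $J=I^c$. Suppose a bilinear form $T$, acting on families over $I$ and $J$, satisfies

$$|T(v,w)|\le D\min\big\{\|v\|_c\|w\|_*,\ \|v\|_*\|w\|_c,\ B\|v\|_*\|w\|_*\big\}. \tag{11}$$

We claim that $|T(x_I,x_J)|\le D\langle K_I,K_J\rangle$.

Take $y_k=kB/M$ with $M$ so large that $y_1<\min_ic_i$. Let $z^k$ and $w^k$ be the splittings of $x_I$ and $x_J$ at $y_k$, and put $P_k=\eta_I(y_k)\eta_J(y_k)$. Then $z^1=x_I$ and $w^1=x_J$. By (10) and (11),

$$\begin{aligned}|T(z^{k-1},w^{k-1})-T(z^k,w^k)|&\le|T(z^{k-1}-z^k,w^{k-1})|+|T(z^k,w^{k-1}-w^k)|\\&\le Dy_k(P_{k-1}-P_k).\end{aligned}$$

Also $|T(z^M,w^M)|\le DBP_M$. Summation by parts yields

$$|T(x_I,x_J)|\le D\,\frac BM\Big(2P_1+\sum_{k=2}^{M-1}P_k\Big).$$

Since $\eta_I\eta_J$ is bounded and monotone, the right side tends to $D\langle K_I,K_J\rangle$ as $M\to\infty$.

**Step 4: Decoupling the Second Derivative.** For $0\le t<1$, define a signed measure of total mass zero by

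$$\nu_I(v)=\sum_{i\in I}\big(p_iv_i-(\mathbb Ev_i)\,p_i^t\big)\otimes p^t_{I\setminus i}.$$

Its total absolute mass satisfies $|\nu_I(v)|\le2\|v\|_1$. Its density with respect to $p_I^t$ is a sum of the independent centered variables $p_iv_i/p_i^t-\mathbb Ev_i$. Because $p_i^t\ge(1-t)p_i$, their variances add up to at most $\|v\|_2^2/(1-t)$. By linearity in $v$,

$$|\nu_I(v)|\le2\kappa_t\|v\|_*,\qquad\kappa_t=\max\Big\{1,\frac1{2\sqrt{1-t}}\Big\}. \tag{12}$$

For a function $g(a_I)$, let $g_i=\mathbb E_{p^t}[g|a_i]-\mathbb E_{p^t}g$, so that $|g_i|\le\operatorname{osc}_ig$. Then

$$\Big|\int g\,d\nu_I(v)\Big|=\Big|\sum_{i\in I}\mathbb E[v_ig_i]\Big|\le\sum_{i\in I}\operatorname{osc}_i(g)\,\mathbb E|v_i|. \tag{13}$$

Let $T_{I,t}(v,w)=\int f\,d(\nu_I(v)\otimes\nu_J(w))$. The function $g=\int f\,d\nu_J(w)$ has $\operatorname{osc}_ig\le c_i|\nu_J(w)|$. So (12) and (13) give $|T_{I,t}(v,w)|\le2\kappa_t\|v\|_c\|w\|_*$, and the same holds with the groups exchanged. Subtracting the midpoint of the range of $f$ gives $|T_{I,t}(v,w)|\le\frac B2|\nu_I(v)||\nu_J(w)|$. Hence (11) holds with $D=2\kappa_t^2$.

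Now let $F(t)=\mathbb E_{p^t}f$. Then $F'(0)=\sum_i\ell_i(f)$ and

$$F''(t)=\sum_{i\ne k}\int f\,d\big(p_ix_i\otimes p_kx_k\otimes p^t_{-ik}\big)=4\,\mathbb E_IT_{I,t}(x_I,x_{I^c}),$$

since an ordered pair $(i,k)$ lies in $I\times I^c$ with probability $\frac14$. Taylor's formula, Step 3, and $\int_0^1(1-t)\kappa_t^2\,dt=\frac{17}{32}$ give

$$|\operatorname{Rem}_qf|\le\tfrac{17}4\,\mathbb E_I\langle K_I,K_{I^c}\rangle. \tag{14}$$

**Step 5: Trimming Large Updates.** Let $y_0=\max\{y\in[0,B]:K_{\mathcal N}(y)\ge4y\}$. We first show that $y_0\le\mathcal R/2$.

If $y_0>0$, scale a maximizer for $K_{\mathcal N}(y_0)$ so that the numbers $\mu_i=\mathbb E[|x_i|u_i]$ sum to $4y_0$. Each satisfies $\mu_i\le2y_0$, since $\mathbb E|x_i|\le2$. Moreover $W_I(y_0)\ge\sum_{i\in I}\mu_i$. By (8),

$$\mathcal R\ge\frac1{4y_0}\sum_{i\ne k}\mu_i\mu_k\ge\frac{16y_0^2-8y_0^2}{4y_0}=2y_0.$$

If $y_0=B$, the proposition follows. Otherwise take $y\in(y_0,B]$, and let $z=z^y$ be the splitting for $\mathcal N$. Since $K_{\mathcal N}(y)<4y$, we have $\|z\|_*\le4$ and $\|x-z\|_c\le4y$.

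Obtain $\hat x_i$ from $z_i$ by scaling down whichever of its positive and negative parts has the larger mean, until $\mathbb E\hat x_i=0$. Then $\hat x_i$ lies between $0$ and $x_i$, so $\hat q_i=p_i(1+\hat x_i)$ is a distribution. Also

$$\mathbb E|z_i-\hat x_i|=|\mathbb Ez_i|\le\mathbb E|x_i-z_i|,$$

and therefore $\|x-\hat x\|_c\le8y$.

Replacing $q_i$ by $\hat q_i$, one agent at a time, changes each of $\mathbb E_qf$ and $\ell_i(f)$ by at most $\frac12c_i\mathbb E|x_i-\hat x_i|$. Thus $|\operatorname{Rem}_qf-\operatorname{Rem}_{\hat q}f|\le8y$.

Let $\hat K_I$ be (2) for $\hat x$. From $|\hat x_i|\le|z_i|\le|x_i|$ we get $\hat K_I\le K_I$ and $\hat K_I(y')\le y'\|z\|_*\le4y'$. So $\hat K_I\le W_I$. Applying (14) to $\hat q$ and letting $y\downarrow y_0$,

$$|\operatorname{Rem}_qf|\le8y_0+\tfrac{17}4\mathcal R\le9\mathcal R.\qquad\square$$

*Proof of Theorem 3.1.* Fix $j$ and $s$, and let $f=A^j(s,\cdot)$. The signed gap is

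$$G_j(f)=\mathbb E_qf-\mathbb E_{q_j\otimes p_{-j}}f=\sum_{i\ne j}\ell_i(f)+\operatorname{Rem}_qf.$$

With $f_i=\mathbb E[f|a_i]-\mathbb Ef$, we have $\ell_i(f)=\mathbb E[x_if_i]$, and $|f_i|$ is feasible for $\Lambda_{ji}$. Hence $|\ell_i(f)|\le\Lambda_{ji}$. Since also $|G_j(f)|\le B_j$, Proposition A.1 gives

$$|G_j(f)|\le\min\Big\{B_j,\ \sum_{i\ne j}\Lambda_{ji}+9\mathcal R_j\Big\}.$$

Averaging over $s$ and summing over $j$ proves (4). For (5), take $\sigma_i=\sigma_i(A^j)$, which leaves $\mathcal R_j$ unchanged. Then $\Lambda_{ji}\le\sigma_i(A^j)\sqrt{\chi_i^2}$, and we exchange the two sums. □

## B PROOF OF THEOREM 3.2: MATCHING LOWER BOUND

Fix $p$, $q$ and a profile with $B>0$. (If $B=0$, the payoff $f=0$ suffices throughout.) For $u=(u_i)_{i\in I}$, write $\mu(u)=\sum_{i\in I}\mathbb E[|x_i|u_i]$. Call $u$ *normalized* if $0\le u_i\le1$, $\|u\|_2\le1$ and $\mu(u)\le4$.

**Lemma B.1 (A Bounded Detector).** *For each normalized $u$ there is a function $g_u(a_I)$ such that:*

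*(i) $\mathbb Eg_u=0$, $|g_u|\le\frac98$ and $\operatorname{osc}g_u\le2$;*

*(ii) changing $a_i$ to $a_i'$ changes $g_u$ by at most $\frac18(u_i(a_i)+u_i(a_i'))$, and $\sigma_i(g_u)\le\frac18(\mathbb Eu_i^2)^{1/2}$;*

*(iii) $\mathbb E_qg_u\ge\mu(u)/12$.*

*Proof.* Let $v_i=u_i\operatorname{sgn}x_i$ and $S=\sum_{i\in I}(v_i-\mathbb Ev_i)$. Define

$$g_u=\sin(S/8)-\mathbb E\sin(S/8).$$

Part (i) follows from $\mathbb E|S|\le1$. Part (ii) holds because both $g_u$ and $\mathbb E[g_u|a_i]$ depend on $a_i$ through a $\frac18$-Lipschitz function of $v_i(a_i)$.

For (iii), let $S_i=S-v_i$, which does not depend on $a_i$. Since $\mathbb Ex_i=0$, we may subtract $\sin(S_i/8)$ in the $i$-th term of the derivative, obtaining

$$\frac d{dt}\mathbb E_{p^t}g_u=\frac18\sum_{i\in I}\sum_ap_i(a)x_i(a)v_i(a)\int_0^1\mathbb E_{p^t}\cos\frac{S_i+\tau v_i(a)}8\,d\tau.$$

The weights $p_i(a)x_i(a)v_i(a)$ are nonnegative and sum to $\mu(u)$. Under $p^t$, the mean of $S_i+\tau v_i(a)$ is

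$$t\sum_{k\ne i}\mathbb E[x_kv_k]-\mathbb Ev_i+\tau v_i(a),$$

which has absolute value at most $6$. Its variance is at most $\sum_k\mathbb E[(1+tx_k)v_k^2]\le1+\mu(u)\le5$. By $\cos z\ge1-z^2/2$, each expected cosine is at least $1-\frac{41}{128}>\frac23$. Integrating over $t\in[0,1]$ proves (iii). □

**Lemma B.2 (Spending Each Sensitivity Once).** *For each $I$ there is a step function $y\mapsto u^y$ on $(0,B]$, with finitely many steps and normalized values, such that:*

*(i) $\int_0^Bu_i^y(a)\,dy\le c_i/2$ for all $i\in I$ and all $a$;*

*(ii) $\Phi_I(y)=\int_0^y\mu(u^{y'})\,dy'$ is concave, and $\Phi_I\ge W_I/4$ on $[0,B]$.*

*Proof.* Let $y_m=2^{-m}B$ for $0\le m\le M$, with $M$ so large that $W_I$ is linear on $[0,y_M]$. By scaling a maximizer, choose $v^m$ feasible for $K_I(y_m)$ with $\mu(v^m)=W_I(y_m)$. Define pointwise

$$V^m=\max_{m\le l\le M}v^l,\qquad V^{M+1}=0,\qquad d^m=V^m-V^{m+1}.$$

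Then $0\le d^m\le v^m$, so $d^m/y_m$ is normalized. Set $u^y=d^m/y_m$ on $(y_{m+1},y_m]$ for $m<M$, and $u^y=d^M/(2y_M)$ on $(0,y_M]$. Telescoping gives $\int_0^{y_m}u^y\,dy=V^m/2$. Since $V_i^0\le c_i$, part (i) follows.

For $y\in[y_{m+1},y_m]$, concavity of $W_I$ gives

$$\Phi_I(y)\ge\tfrac12\mu(V^{m+1})\ge\tfrac12W_I(y_{m+1})\ge\tfrac14W_I(y).$$

On $[0,y_M]$ we have $\Phi_I=W_I/2$. Finally, reorder the steps by decreasing $\mu$, keeping their lengths. This preserves (i), makes $\Phi_I$ concave, and does not decrease it. □

**Proposition B.3.** *For every $I\subseteq\mathcal N$ there is a function $f$ with $|f|\le B/2$, $\operatorname{osc}_if\le c_i$ and $\mathbb E[f|a_i]=0$ for all $i$, such that*

$$\mathbb E_qf\ge\langle W_I,W_{I^c}\rangle/7000.$$

*Proof.* Take $u^y$ and $w^y$ from Lemma B.2 for $I$ and $I^c$, and set

$$f(a)=\frac13\int_0^Bg_{u^y}(a_I)\,g_{w^y}(a_{I^c})\,dy.$$

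Then $|f|\le\frac13(\frac98)^2B\le B/2$. Lemmas B.1(ii) and B.2(i) give $\operatorname{osc}_if\le\frac13\cdot\frac98\cdot\frac18c_i\le c_i$. After conditioning on one action, the factor from the other group remains independent and centered, so $\mathbb E[f|a_i]=0$. The factors are also independent under $q$. By Lemmas B.1(iii) and B.2(ii) and monotonicity of the pairing,

$$\mathbb E_qf\ge\frac{\langle\Phi_I,\Phi_{I^c}\rangle}{3\cdot144}\ge\frac{\langle W_I,W_{I^c}\rangle}{6912}.\qquad\square$$

*Proof of Theorem 3.2.* Make every state absorbing and draw the initial state from the prescribed distribution, which is then the discounted state distribution. If $r_j(s,\cdot)=f$, then $A^j(s,\cdot)=f-\mathbb Ef$. We may therefore choose $f$ separately for each $(j,s)$. All signed gaps $G_j(f)$ below are nonnegative, so they add without cancellation.

(a) Choose $I$ with $\langle W_I,W_{I^c}\rangle\ge\mathcal R_j$, and take $f$ from Proposition B.3. It obeys the profile, and its marginal couplings and independent surrogate vanish. Its signed gap is $G_j(f)=\mathbb E_qf\ge\mathcal R_j/7000$.

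(b) Let $\Lambda=\sum_{i\ne j}\Lambda_{ji}$. Divide the maximizers defining $\Lambda_{ji}$, $i\ne j$, by $B$, and scale them down further if needed. Since $c_i\le B$ and $\sum_i\sigma_i^2\le B^2$, this gives a normalized family $u$ on $\mathcal N\setminus\{j\}$ with $\mu(u)=\min(4,\Lambda/B)$.

By Lemma B.1, the function $\hat f=Bg_u/2$ obeys the profile. It does not depend on $a_j$, so $G_j(\hat f)=\mathbb E_q\hat f\ge\min(B,\Lambda)/24$. With $f$ as in (a),

$$\min\{B,\Lambda+9\mathcal R_j\}\le24\,G_j(\hat f)+63000\,G_j(f)\le10^5\max\{G_j(\hat f),G_j(f)\}.$$

For each $(j,s)$, use whichever of the two payoffs has the larger gap. □

## C PROOFS OF COROLLARIES 4.1 AND 4.2

*Proof of Corollary 4.1.* Let $n$ be as in (6) or (7). Put $H=\{i\in\mathcal N:i\le n\}$ and $\Sigma=\epsilon\sum_{k>n}c_k$.

**Step 1: Upper Bound for the Tail.** Since $W_I'\le4$, we have $\mathcal R\le16B$. In both trust regions $\mathbb E|x_k|\le2\epsilon$, so $W_I(y)\le W_{I\cap H}(y)+\min(4y,2\Sigma)$. Applying this to one argument of the pairing at a time gives

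$$\langle W_I,W_{I^c}\rangle\le\langle K_{I\cap H},K_{I^c\cap H}\rangle+16\Sigma.$$

**Step 2: Upper Bound for the Head.** For total variation, $K_{I\cap H}(y)\le2\epsilon\sum_{i\in I\cap H}\min(y,c_i)$. By (8), the pairing is at most $4\epsilon^2\sum_{i<k\le n}c_k$, as required.

For $\chi^2$, let $b_m=\min(B,2^{m/2}c_{2^m})$ for $0\le m\le\log_2n$. By Cauchy–Schwarz, the agents $2^m\le k<2^{m+1}$ contribute at most $\epsilon2^{m/2}\min(y,b_m)$ to (2) when $y\le B$. The block $m=0$ is a single agent, so it meets only one of $I$ and $I^c$. The pairing is therefore at most

$$\epsilon^2\sum_{(m,l)\ne(0,0)}2^{(m+l)/2}\min(b_m,b_l)\le7\epsilon^2\sum_{m\ge1}2^mb_m\le20\epsilon^2\sum_{k=2}^n\min(B,\sqrt k\,c_k).$$

The last step uses $b_m\le\sqrt2\min(B,\sqrt k\,c_k)$ for the $2^{m-1}$ indices $2^{m-1}<k\le2^m$.

**Step 3: Policies for the Lower Bounds.** The function in Proposition B.3 has $\operatorname{Rem}_qf=\mathbb E_qf\le B$. Applying Proposition A.1 to it shows that $\mathcal R\gtrsim\langle W_I,W_{I^c}\rangle$ for *every* $I$.

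Give all agents the same policies on $\{0,1\}$:

- For $\chi^2$, take $p_i(1)=\frac12$ and $q_i(1)=\frac{1+\epsilon}2$, so that $|x_i|\equiv\epsilon$.
- For total variation, take $p_i(1)=\frac1{2N}$ and $q_i(1)=\frac1{2N}+\epsilon$.

Let $I$ be the even agents. Since $c_{2k-1}\ge c_{2k}$, we have $W_{I^c}\ge W_I$. It suffices to bound $\langle W_I,W_I\rangle$ from below by the head term and by $\min(B,\Sigma)$ separately.

In the first example, constant functions $u_i$ are optimal by Jensen's inequality. In the second, $u_i=\min(y,c_i)\mathbf 1\{a_i=1\}$ is feasible. Thus, respectively,

$$K_I(y)=\epsilon\max\Big\{\sum_ku_k:0\le u_k\le c_{2k},\ \sum_ku_k^2\le y^2\Big\},\qquad K_I(y)\ge\epsilon\sum_k\min(y,c_{2k}). \tag{15}$$

**Step 4: Lower Bound for the Head.** Let $U$ be the right side of (15) restricted to $k\le n$. In both cases $U(y)\le4y$, so $W_I\ge U$.

For total variation, (8) gives

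$$\langle U,U\rangle=\epsilon^2\sum_{k\le n}(2k-1)c_{2k}\gtrsim\epsilon^2\sum_{k=2}^nkc_k.$$

For $\chi^2$, suppose $y^2<\sum_{k\le n}c_{2k}^2$. The maximizer is $u_k=\min(\lambda,c_{2k})$, with $\lambda$ chosen so that $\sum_ku_k^2=y^2$. If $h$ is the number of $k\le n$ with $c_{2k}>\lambda$, then

$$U(y)=\epsilon\sum_{h<k\le n}c_{2k}+\epsilon\sqrt h\,\Big(y^2-\sum_{h<k\le n}c_{2k}^2\Big)^{1/2}.$$

The count $h$ is piecewise constant in $y$, so $U'\ge\epsilon\sqrt h$ almost everywhere. If $y<\sqrt k\,c_{2k}$ for some $k\le n$, then $\lambda<c_{2k}$ and hence $h\ge k$. Therefore

$$\langle U,U\rangle\ge\epsilon^2\int_0^B\#\{k\le n:\sqrt k\,c_{2k}>y\}\,dy=\epsilon^2\sum_{k\le n}\min(B,\sqrt k\,c_{2k}).$$

The $k$-th term dominates, up to a constant, the terms with indices $2k$ and $2k+1$ in the head of (6).

**Step 5: Lower Bound for the Tail.** Assume $\Sigma>0$. Let $u_k=\min(c_{2k},c_{n+1})$ and $Z=\sum_ku_k$. Then

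$$Z\ge\tfrac12\sum_{l\ge2}\min(c_l,c_{n+1})\ge\tfrac12\max\{nc_{n+1},\ \Sigma/\epsilon\}.$$

Put $y^*=2\epsilon Z\ge\Sigma$. For $\chi^2$, we have $\sum_ku_k^2\le c_{n+1}Z\le2Z^2/n\le(y^*)^2$. For total variation, we have $u_k\le2Z/n\le y^*$. In both cases (15) gives $K_I(y^*)\ge\epsilon Z=y^*/2$. By concavity $W_I(y)\ge\frac12\min(y,\Sigma)$, so $\langle W_I,W_I\rangle\ge\frac14\min(B,\Sigma)$. □

*Proof of Corollary 4.2.* In (6), $\epsilon\le\epsilon^2\sqrt k$ for $k>n$, so $\mathcal R_\chi(\epsilon)\lesssim\epsilon^2\sum_k\sqrt k\,c_k$.

Conversely, suppose $\mathcal R_\chi(\epsilon)/\epsilon^2$ is bounded. Fixing $N$ and letting $\epsilon\to0$ in (6) bounds $\sum_{k=2}^N\min(B,\sqrt k\,c_k)$ uniformly in $N$. Only finitely many terms can then equal $B$, so $\sum_k\sqrt k\,c_k<\infty$. The same argument applies to (7), with $k$ in place of $\sqrt k$. □
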